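# A Short Proof of the Sequential Decomposition of Dynamic Games with Asymmetric Information under Limit-Consistent Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dynamic games with asymmetric information and signaling. Tavafoghi, Ouyang and Teneketzis state that every solution of a certain dynamic program is a Sufficient Information Based Perfect Bayesian Equilibrium (SIB-PBE). A one-agent, two-period example shows that this is false as printed, because the program leaves beliefs after zero-probability events almost unrestricted. We prove the statement under one added hypothesis, *limit consistency*: the beliefs used in the program are limits of Bayes beliefs under fully mixed compressed strategies that converge to the solution and keep the compression sufficient. When the compression does not depend on the strategies, this hypothesis restricts beliefs only after zero-probability events. The proof consists of one passage to the limit and one backward induction. It needs no positivity assumption on the dynamics or the observations, and it yields a sequential equilibrium.

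## I. Introduction

We consider strategic agents who jointly control a Markovian system and observe it through private and common signals. Their actions may be hidden, and what one agent infers from a signal depends on the strategies of the others. The authors of [1] compress each agent's history into two parts: his sufficient private information, and a common belief. Their main result, the sequential decomposition [1, Theorem 3], asserts that solving a sequence of static games in these variables, backward in time, produces a perfect Bayesian equilibrium.

A proof has to overcome two difficulties. First, a deviating agent may use the information that the compression discards. Second, a deviation may lead to an event of probability zero, where neither Bayes' rule nor the definition of sufficiency says anything.

In this paper, we treat both difficulties at once by computing under fully mixed strategies. Under such strategies every feasible event has positive probability, and the identities we need are elementary facts about conditional expectations. These identities survive in the limit, and backward induction completes the proof.

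The argument requires the beliefs in the dynamic program to be such limits. This hypothesis is absent from [1], so we do not prove the printed statement in all cases. Some added hypothesis is unavoidable, because the printed statement is false (Proposition 1).

### A. Related Literature

Sequential decompositions were obtained in [3] for games without signaling, and in [4], [5] for games with observable actions and conditionally independent local states. The authors of [6] treat games among teams.

The model and the dynamic program we study are those of [1]. The development there passes through a case-by-case construction of beliefs, a policy-independence theorem from [2], an auxiliary partially observed Markov decision process that gives closedness under best responses, and the one-shot deviation principle. We invoke none of these results.

The works [7] and [8] are the closest to ours. The authors of [7] recognize that a deviating agent's belief needs separate treatment. They keep one common belief for each agent, computed as if that agent played uniformly at random. Using policy independence and closedness under best responses, they obtain Bayesian Nash equilibria, and they note that these need not be perfect Bayesian when there are common observations. The authors of [8] prove that sequential equilibria exist for a class of strategy-independent compressions. They describe these equilibria through limits of fully mixed strategies and their action values. We borrow from both papers the idea of applying sufficiency under fully mixed play. Our result differs from [7] in that it keeps the single common belief of [1] and gives optimality at every history. It differs from [8] in that it verifies solutions of a belief-based dynamic program.

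Defining beliefs as limits is due to Kreps and Wilson [9]. The role of Bayes' rule after an agent's own deviation was identified in [10], [11], and our induction is the standard argument behind the one-shot deviation principle of those papers.

### B. Contribution

We give a short, self-contained proof that every limit-consistent solution of the dynamic program of [1] is a SIB-PBE and a sequential equilibrium. We use the notion of sufficiency of [1], and we drop Assumptions 2 and 3 of that paper. We identify cases in which limit consistency is automatic or can be checked one stage at a time. We also show that the theorem fails if this hypothesis is omitted.

### C. Organization

Sections II–IV set out the model, the equilibrium concepts and the compression of information. Section V contains the main theorem. Section VI gives the counterexample and discusses the added hypothesis, and Section VII concludes. The lemmas and the theorem are proved in the Appendix.

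### D. Notation

Capital letters are random variables and lower case letters are their values. A subscript is a time, a superscript is an agent, and $-i$ stands for the agents other than $i$. A symbol without a superscript collects all agents. Conditioning on a value, including an action $a_t$, means conditioning on the event that the variable takes that value. We write $g_t^{-i}(a_t^{-i}\mid\cdot)$ for $\prod_{j\ne i}g_t^j(a_t^j\mid\cdot)$.

## II. Model

*1) System dynamics:* There are $N$ agents and $T$ periods, and all variables take finitely many values. At time $t$ the state is $X_t$. Agent $i$ sees a private signal $Y_t^i$ and a common signal $Z_t$, and then takes an action $A_t^i$. The triple $(X_1,Y_1,Z_1)$ has a fixed law. Given the past, $(X_{t+1},Y_{t+1},Z_{t+1})$ is drawn from a kernel $\kappa_t(\cdot\mid X_t,A_t)$. This includes the model of [1]. For convenience, the state and the signals at time $T+1$ are constants.

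*2) Information structure:* The common information is $C_t=Z_{1:t}$, and agent $i$'s history is $H_t^i=(C_t,Y_{1:t}^i,A_{1:t-1}^i)$. We call $\omega_t=(x_{1:t},h_t)$ a *node*.

*3) Strategies and utilities:* A strategy $g^i$ gives a distribution $g_t^i(\cdot\mid h_t^i)$ over actions at each history. Agents randomize independently, and agent $i$ maximizes the expectation of $\sum_t u_t^i(X_t,A_t)$. A profile $g$ induces a law $\mathbb P^g$, which is polynomial in $g$.

A profile is *fully mixed* if it gives every action positive probability at every history. A realization is *feasible* if it has positive probability under one, and hence every, fully mixed profile. Histories and nodes are always understood to be feasible.

## III. Perfect Bayesian Equilibrium

An *assessment* $(g^*,\mu)$ consists of a profile $g^*$ and, for each $h_t^i$, a belief $\mu(\cdot\mid h_t^i)$ on the nodes that contain $h_t^i$. If agent $i$ holds this belief and plays $a_t^i$, he assigns to the next node $\omega_{t+1}=(\omega_t,a_t,x_{t+1},y_{t+1},z_{t+1})$ the probability

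$$
\mathbb P_\mu\{\omega_{t+1}\mid h_t^i,a_t^i\}:=\mu(\omega_t\mid h_t^i)\,g_t^{*-i}(a_t^{-i}\mid h_t^{-i})\,\kappa_t(x_{t+1},y_{t+1},z_{t+1}\mid x_t,a_t). \tag{1}
$$

This is defined for every action $a_t^i$. For $t<T$, Bayes' rule reads

$$
\mathbb P_\mu\{\omega_{t+1}\mid h_t^i,a_t^i\}=\mathbb P_\mu\{h_{t+1}^i\mid h_t^i,a_t^i\}\;\mu(\omega_{t+1}\mid h_{t+1}^i), \tag{2}
$$

where $h_{t+1}^i$ is agent $i$'s history in $\omega_{t+1}$.

Let $J_t^i(h_t^i;g^i)$ be the expectation of $\sum_{\tau\ge t}u_\tau^i(X_\tau,A_\tau)$ when the node at time $t$ is drawn from $\mu(\cdot\mid h_t^i)$ and play then follows $(g^i,g^{*-i})$.

**Definition 1.** An assessment is *sequentially rational* if $J_t^i(h_t^i;g^i)\le J_t^i(h_t^i;g^{*i})$ for all $i,t,h_t^i,g^i$. A sequentially rational assessment is

- a *Perfect Bayesian Equilibrium* (PBE) [1] if the initial beliefs are the Bayes posteriors and (2) holds whenever $g_t^{*i}(a_t^i\mid h_t^i)>0$;
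- a *sequential equilibrium* [9] if there are fully mixed $g^n\to g^*$ with $\mathbb P^{g^n}\{\omega_t\mid h_t^i\}\to\mu(\omega_t\mid h_t^i)$ for all $i,t,h_t^i,\omega_t$.

## IV. The Sufficient Information Approach

### A. Sufficient Private Information

Agent $i$ keeps a statistic $S_t^i$. It starts as a function of $H_1^i$, is constant at time $T+1$, and evolves by

$$
S_{t+1}^i=\phi_{t+1}^i(S_t^i,Y_{t+1}^i,Z_{t+1},A_t^i). \tag{3}
$$

A profile is *compressed* if each $g_t^i$ depends on $h_t^i$ only through $(c_t,s_t^i)$.

**Definition 2.** $S$ is *sufficient under* a compressed profile $g$ if, for all $i$ and $t$ and all conditioning events of positive probability,

$$
\mathbb P^g\{s_{t+1},z_{t+1}\mid h_t,a_t\}=\mathbb P^g\{s_{t+1},z_{t+1}\mid c_t,s_t,a_t\}, \tag{4}
$$

$$
\mathbb E^g\{u_t^i(X_t,A_t)\mid h_t^i,a_t\}=\mathbb E^g\{u_t^i(X_t,A_t)\mid c_t,s_t^i,a_t\}, \tag{5}
$$

$$
\mathbb P^g\{s_t^{-i}\mid h_t^i\}=\mathbb P^g\{s_t^{-i}\mid c_t,s_t^i\}. \tag{6}
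$$

Conditions (3)–(6) are parts (i)–(iv) of [1, Definition 4]. If the maps $\phi$ do not depend on the strategies, that definition makes $S$ sufficient under every compressed profile. We then call the compression *strategy-independent*. The definition in [1] also lets the maps depend on the predicted profile $g^*$. In that case $\phi$ denotes, throughout, the maps that belong to $g^*$.

### B. Sufficient Information based PBE

Let $F_t(\pi,\rho)$ be the law of $(X_{t+1},S_{t+1},Z_{t+1})$ when $(X_t,S_t)$ has law $\pi$ and each agent $j$ draws his action from $\rho^j(\cdot\mid S_t^j)$. By (3), if $g$ is compressed and $\mathbb P^g\{c_t\}>0$, then

$$
\mathbb P^g\{(X_{t+1},S_{t+1},Z_{t+1})\in\cdot\mid c_t\}=F_t\big(\mathbb P^g\{(X_t,S_t)\in\cdot\mid c_t\},\;g_t(\cdot\mid c_t,\cdot)\big). \tag{7}
$$

A *SIB belief* $\pi_t$ is a law for $(X_t,S_t)$. The first one, $\pi_1$, is the posterior given $z_1$. An *update rule* $\psi$ generates the others by $\pi_{t+1}=\psi_{t+1}(\pi_t,z_{t+1})$, so $\pi_t$ is a function of $c_t$. A *SIB strategy profile* $\sigma^*$ then defines the compressed profile

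$$
g_t^{*i}(\cdot\mid h_t^i):=\sigma_t^{*i}(\cdot\mid\pi_t,s_t^i).
$$

The dynamic program uses the conditional law $\pi_t(\cdot\mid s_t^i)$ for every $s_t^i$. When $\pi_t(s_t^i)=0$, this law is not specified in [1]. We allow any law concentrated on $\{S_t^i=s_t^i\}$ and regard the choice as part of $\psi$.

The rule $\psi$ is *consistent* with $\sigma^*$ [1, Definition 5] if $\pi_{t+1}$ is obtained by conditioning $F_t(\pi_t,\sigma_t^*(\cdot\mid\pi_t,\cdot))$ on $z_{t+1}$ whenever $z_{t+1}$ has positive probability under that law. Otherwise only the support is restricted: $\pi_{t+1}$ may charge only attainable values of $(X_{t+1},S_{t+1})$, and must charge every attainable value of $S_{t+1}$. Here attainable means possible under some action sequence compatible with $c_{t+1}$.

**Definition 3** ([1]). The pair $(\sigma^*,\psi)$ is a *SIB-PBE* if $\psi$ is consistent with $\sigma^*$, and $(g^*,\mu)$ is a PBE for some $\mu$ that satisfies

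$$
\mu(s_t^{-i}\mid h_t^i)=\pi_t(s_t^{-i}\mid s_t^i)\qquad\text{for all } i,t,h_t^i,s_t^{-i}. \tag{8}
$$

### C. Limit Consistency

The following is the hypothesis we add.

**Definition 4.** The pair $(\sigma^*,\psi)$ is *limit consistent* if there are fully mixed compressed profiles $g^n\to g^*$, under each of which $S$ is sufficient, such that

$$
\mathbb P^{g^n}\{x_t,s_t\mid c_t,s_t^i\}\longrightarrow\pi_t(x_t,s_t\mid s_t^i) \tag{9}
$$

for all $i,t,x_t,s_t^{-i}$ and all feasible $(c_t,s_t^i)$.

The profiles $g^n$ need not be optimal in any sense. For a strategy-independent compression the sufficiency clause is automatic, and the definition does not involve the utilities.

## V. Main Results

We first write out the dynamic program of [1]. Given a value function $V_{t+1}^i$, put

$$
R_t^i:=u_t^i(X_t,A_t)+V_{t+1}^i\big(\psi_{t+1}(\pi_t,Z_{t+1}),S_{t+1}^i\big). \tag{10}
$$

**Stage game.** The pair $(X_t,S_t)$ is drawn from $\pi_t$, and each agent $i$ learns $S_t^i$, acts, and receives $R_t^i$. Against $\sigma_t^{*-i}$, the expected payoff of action $a_t^i$ is

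$$
Q_t^i(\pi_t,s_t^i,a_t^i):=\sum\pi_t(x_t,s_t\mid s_t^i)\,\sigma_t^{*-i}(a_t^{-i}\mid\pi_t,s_t^{-i})\,\kappa_t(x_{t+1},y_{t+1},z_{t+1}\mid x_t,a_t)\,r_t^i. \tag{11}
$$

The sum runs over $x_t,s_t^{-i},a_t^{-i},x_{t+1},y_{t+1},z_{t+1}$, and $r_t^i$ is the corresponding value of (10), computed using (3).

**Dynamic program.** The pair $(\sigma^*,\psi)$ *solves the dynamic program* if $\psi$ is consistent with $\sigma^*$, $V_{T+1}^i=0$, and for all $i$, $t\le T$, $\pi_t$ and $s_t^i$,

$$
V_t^i(\pi_t,s_t^i):=\sum_{a_t^i}\sigma_t^{*i}(a_t^i\mid\pi_t,s_t^i)\,Q_t^i(\pi_t,s_t^i,a_t^i)=\max_{a_t^i}Q_t^i(\pi_t,s_t^i,a_t^i). \tag{12}
$$

The first equality is the value update of [1]. The second says that $\sigma_t^*$ is a Bayesian Nash equilibrium of the stage game.

Our first lemma shows that the stage game describes an agent's one-step problem correctly, even when he uses his whole history.

**Lemma 1.** *Let $(\sigma^*,\psi)$ be limit consistent, and let $\mu$ be a limit point of the beliefs $\mathbb P^{g^n}\{\omega_t\mid h_t^i\}$. Then (8) holds. Moreover, for every history and every action, Bayes' rule (2) holds and*

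$$
\mathbb E_\mu\{R_t^i\mid h_t^i,a_t^i\}=Q_t^i(\pi_t,s_t^i,a_t^i). \tag{13}
$$

The second lemma passes from one step to the whole horizon.

**Lemma 2.** *Let $(\sigma^*,\psi)$ solve the dynamic program, and let $\mu$ satisfy (2) and (13) for every history and every action. Then, for every strategy $g^i$ and every $h_t^i$,*

$$
J_t^i(h_t^i;g^i)\le V_t^i(\pi_t,s_t^i)=J_t^i(h_t^i;g^{*i}).
$$

Together they give the main result.

**Theorem 1 (Sequential decomposition).** *In the game of Section II, every limit-consistent solution $(\sigma^*,\psi)$ of the dynamic program is a SIB-PBE. Its assessment $(g^*,\mu)$ can be chosen to be a sequential equilibrium whose continuation payoffs are $V_t^i(\pi_t,s_t^i)$.*

### A. Special Cases

We list three situations in which limit consistency holds for a strategy-independent compression.

*1) No zero-probability events:* Every feasible $(c_t,s_t^i)$ has positive probability under $g^*$. This is so, for example, when $\sigma^*$ is fully mixed.

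*2) No signaling:* Under every fully mixed compressed profile, $\pi_t$ is the law of $(X_t,S_t)$ given $c_t$.

*3) Limits taken stage by stage:* For each $t<T$ and $c_t$, there are fully mixed stage strategies $\rho^n\to\sigma_t^*(\cdot\mid\pi_t,\cdot)$ with the following property. For every $i$, each pair $(z_{t+1},s_{t+1}^i)$ that is feasible together with $c_t$ has positive probability under $F_t(\pi_t,\rho^n)$. Conditioning this law on $z_{t+1}$, and on $(z_{t+1},s_{t+1}^i)$, gives in the limit $\pi_{t+1}$ and $\pi_{t+1}(\cdot\mid s_{t+1}^i)$, respectively. The existence argument in [1, Lemma 2] also builds its update rule from stage-by-stage limits.

**Lemma 3.** *Let the compression be strategy-independent, and let $\psi$ be consistent with $\sigma^*$. Then (9) holds, along any fully mixed sequence $g^n\to g^*$, at every $(c_t,s_t^i)$ of positive probability under $g^*$. In each of cases 1)–3), the pair $(\sigma^*,\psi)$ is limit consistent.*

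In these cases, therefore, [1, Theorem 3] holds exactly as printed.

## VI. Discussion

We first show that Theorem 1 fails if limit consistency is omitted.

**Proposition 1.** *There is a game that satisfies Assumptions 1–3 of [1], with a strategy-independent compression, in which a solution of the dynamic program is not a PBE for any belief system, nor even a Nash equilibrium.*

*Proof.* Take $N=1$ and $T=2$. The agent chooses $A_1\in\{0,1\}$, the common signal is $Z_2=A_1$, and the state $X_2\in\{0,1\}$ satisfies

$$
\mathbb P\{X_2=1\mid A_1=0\}=\tfrac13,\qquad \mathbb P\{X_2=1\mid A_1=1\}=\tfrac23 .
$$

The utilities are $u_1=0$ and $u_2=X_2$. All other variables, including $S_t$, take a single value. The game is finite, and every state and private signal has positive probability after every action, so the three assumptions hold. The history $H_t^1$ is a function of $C_t$, so (4)–(6) hold under every profile.

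Identify $\pi_2$ with the probability it gives to $X_2=1$. Then $V_2(\pi_2)=\pi_2$. Let $\sigma_1^*$ choose action $0$, and set

$$
\psi_2(\pi_1,0)=\tfrac13,\qquad\psi_2(\pi_1,1)=\tfrac14 .
$$

The first value is given by Bayes' rule. The second follows a signal of probability zero and has full support. Hence $\psi$ is consistent. The stage payoffs of actions $0$ and $1$ are $\frac13$ and $\frac14$, so (12) holds.

The true payoffs of the two actions are $\frac13$ and $\frac23$. There is only one node at time 1, so no belief system makes action $0$ optimal. ∎

The proof in [1] equates the payoff of a one-shot deviation with its stage-game payoff. In the example these are $\frac23$ and $\frac14$.

Two variants of the example, both with $Z_2$ constant, explain the remaining features of Definition 4.

First, let $S_2=A_1$. The value $S_2=1$ has probability zero under $g^*$, and the choice $\pi_2(X_2=1\mid S_2=1)=\frac14$ produces the same false solution. So the conditional laws $\pi_t(\cdot\mid s_t^i)$ must be restricted, and not only the laws $\pi_t$.

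Second, let $S_2=A_1$ under strategies that use action $1$, and let $S_2=0$ under the strategy $g^*$ that does not. This strategy-dependent compression satisfies [1, Definition 4]. With the maps of $g^*$, both actions have stage payoff $\frac13$, so action $0$ again solves the program. Here (9) holds, but (5) fails under fully mixed play. So the sufficiency clause cannot be removed either.

We do not claim that every SIB-PBE is limit consistent. Lemma 2 involves no limits, and shows that a solution is a SIB-PBE whenever some $\mu$ satisfies (2), (8) and (13) at all histories and actions. Nor do we claim that the program always has a solution; games without belief-based equilibria appear in [6], [8].

Finally, for a strategy-independent compression, limit consistency can always be built into the recursion at the price of a larger state. We use probabilities that are rational functions of a parameter $\epsilon\in(0,1)$, as in [12]. Let the state $\hat\pi_t$ be such a function $\epsilon\mapsto\pi_t^\epsilon$, with $\pi_1^\epsilon=\pi_1$. Obtain $\pi_{t+1}^\epsilon$ by conditioning

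$$
F_t\big(\pi_t^\epsilon,\;(1-\epsilon)\sigma_t^*(\cdot\mid\hat\pi_t,\cdot)+\epsilon\,\mathrm{unif}\big)
$$

on $z_{t+1}$, where each agent mixes separately with the uniform distribution. In the stage game use $\lim_{\epsilon\to0}\pi_t^\epsilon(\cdot\mid s_t^i)$, which exists because the entries are bounded rational functions. Conditionals on infeasible events may be chosen arbitrarily.

By (7), $\pi_t^\epsilon$ is the posterior given $c_t$ under $(1-\epsilon)g^*+\epsilon\,\mathrm{unif}$, so (9) holds. The proofs of Lemmas 1 and 2 use (9), (12) and the fact that the state is a function of $c_t$, but no other property of the update rule. Every solution of (12) in this larger state therefore gives a sequential equilibrium.

## VII. Conclusion

The sequential decomposition of [1] is false as printed and true for limit-consistent solutions. Under fully mixed compressed strategies, sufficiency makes an agent's one-step payoff a function of his compressed information. Taking limits carries this identity to every history, and backward induction then gives a sequential equilibrium.

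## Appendix

**Proof of Lemma 1.** Write $\mathbb P^n,\mathbb E^n$ for $\mathbb P^{g^n},\mathbb E^{g^n}$, and pass to a subsequence along which the beliefs converge to $\mu$. Throughout, $\pi_t$ is the function of $c_t$ generated by $\psi$, so $R_t^i$ does not depend on $n$.

Agents randomize independently. Hence $\mathbb P^n\{\omega_{t+1}\mid h_t^i,a_t^i\}$ is the product (1), with $\mathbb P^n\{\omega_t\mid h_t^i\}$ and $g^n$ in place of $\mu$ and $g^*$. It follows that

$$
\mathbb P^n\{\omega_{t+1}\mid h_t^i,a_t^i\}\longrightarrow\mathbb P_\mu\{\omega_{t+1}\mid h_t^i,a_t^i\}. \tag{14}
$$

Under $\mathbb P^n$, identity (2) is the chain rule, because $\omega_{t+1}$ determines $h_{t+1}^i$, which determines $(h_t^i,a_t^i)$. Letting $n\to\infty$ proves (2). Letting $n\to\infty$ in (6) and using (9) proves (8).

To prove (13), abbreviate the two terms of (10) by $u$ and $v$. Then

$$
\mathbb E^n\{R_t^i\mid h_t^i,a_t^i\}=\sum_{s_t^{-i},\,a_t^{-i}}\mathbb P^n\{s_t^{-i}\mid h_t^i\}\;g_t^{n,-i}(a_t^{-i}\mid c_t,s_t^{-i})\,\Big[\mathbb E^n\{u\mid h_t^i,a_t\}+\mathbb E^n\{v\mid h_t^i,s_t^{-i},a_t\}\Big],
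$$

where terms of zero weight are omitted. The history $h_t^i$ appears three times on the right, and each time it matters only through $(c_t,s_t^i)$. For the probability this is (6), and for the expectation of $u$ it is (5). For the expectation of $v$, (4) shows that $\mathbb E^n\{v\mid h_t,a_t\}$ is a function of $(c_t,s_t,a_t)$, and averaging over the $h_t^{-i}$ with the given $s_t^{-i}$ leaves this value unchanged. Consequently,

$$
\mathbb E^n\{R_t^i\mid h_t^i,a_t^i\}=\mathbb E^n\{R_t^i\mid c_t,s_t^i,a_t^i\}.
$$

By (14), the left side tends to $\mathbb E_\mu\{R_t^i\mid h_t^i,a_t^i\}$. Since $g^n$ is compressed, $A_t^i$ is independent of $(X_t,S_t,A_t^{-i})$ given $(c_t,s_t^i)$. So the right side is the sum (11), with $\mathbb P^n\{x_t,s_t\mid c_t,s_t^i\}$ and $g_t^{n,-i}$ in place of $\pi_t(x_t,s_t\mid s_t^i)$ and $\sigma_t^{*-i}$. By (9) and $g^n\to g^*$, it tends to $Q_t^i(\pi_t,s_t^i,a_t^i)$. ∎

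**Proof of Lemma 2.** We use backward induction, starting from $J_{T+1}^i=V_{T+1}^i=0$. Fix $g^i$, and let $W(\omega_{t+1})$ be agent $i$'s expected utility from node $\omega_{t+1}$ onward under $(g^i,g^{*-i})$. For $t=T$ it is zero. For $t<T$, $J_{t+1}^i(h_{t+1}^i;g^i)$ is the mean of $W$ under $\mu(\cdot\mid h_{t+1}^i)$. By (2), $W$ and $J_{t+1}^i(H_{t+1}^i;g^i)$ then have the same mean under $\mathbb P_\mu\{\cdot\mid h_t^i,a_t^i\}$. Therefore

$$
\begin{aligned}
J_t^i(h_t^i;g^i)&=\sum_{a_t^i}g_t^i(a_t^i\mid h_t^i)\;\mathbb E_\mu\{u_t^i(X_t,A_t)+J_{t+1}^i(H_{t+1}^i;g^i)\mid h_t^i,a_t^i\}\\
&\le\sum_{a_t^i}g_t^i(a_t^i\mid h_t^i)\;Q_t^i(\pi_t,s_t^i,a_t^i)\\
&\le V_t^i(\pi_t,s_t^i).
\end{aligned}
$$

The first inequality uses the induction hypothesis and (13), and the second uses (12). For $g^i=g^{*i}$, the same facts make both of them equalities. ∎

**Proof of Theorem 1.** The beliefs $\mathbb P^{g^n}\{\cdot\mid h_t^i\}$ lie in a finite product of simplices, so they have a limit point $\mu$. By Lemmas 1 and 2, $(g^*,\mu)$ is sequentially rational with continuation payoffs $V_t^i$. By the choice of $\mu$, it is a sequential equilibrium. Its initial beliefs are the Bayes posteriors, which do not depend on $n$, and it satisfies (2) and (8). Consistency of $\psi$ is part of the dynamic program. Hence $(\sigma^*,\psi)$ is a SIB-PBE. ∎

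**Proof of Lemma 3.** By (7), consistency and induction on $t$, $\pi_t$ is the law of $(X_t,S_t)$ given $c_t$ under $g^*$ whenever $\mathbb P^{g^*}\{c_t\}>0$. Since $\mathbb P^g$ is continuous in $g$, (9) holds at every $(c_t,s_t^i)$ of positive probability under $g^*$.

In cases 1) and 2), take $g^n=(1-\frac1n)g^*+\frac1n\mathrm{unif}$. Case 1) follows from the previous paragraph. In case 2), the two sides of (9) are equal for every $n$.

In case 3), let $g$ be the fully mixed compressed profile that, at each $c_t$ with $t<T$, uses the term $\rho^{n_t}$ of the sequence given for $c_t$. At time $T$ let it use $(1-\frac1{n_T})g_T^*+\frac1{n_T}\mathrm{unif}$. Send $n_1$ to infinity, then $n_2$, and so on. The iterated limit of $g$ is $g^*$.

The law of $(X_t,S_t)$ given $c_t$ depends only on $n_1,\dots,n_{t-1}$. We show by induction that its iterated limit is $\pi_t$, and that (9) holds as an iterated limit. Both claims are clear for $t=1$. Assume them at $t$ and fix $n_t$. By (7), the law of $(X_{t+1},S_{t+1},Z_{t+1})$ given $c_t$ has iterated limit $F_t(\pi_t,\rho^{n_t})$. Conditioning on a feasible $z_{t+1}$ or $(z_{t+1},s_{t+1}^i)$ is continuous at this law, because these events have positive probability under it. Sending $n_t$ to infinity gives both claims at $t+1$.

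An iterated limit of points of a set in a Euclidean space lies in the closure of that set. Hence a single sequence of these profiles converges to $g^*$ and satisfies (9). ∎
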